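# A Short Convergence Proof for Extrapolated Iterations of Parallel Subgradient Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—The extrapolated method of parallel subgradient projections (EMOPSP) of Combettes solves a consistent, finite or countable system of continuous convex inequalities in a Hilbert space. Its orbits converge weakly to a solution under admissible control if the subdifferentials are bounded on bounded sets. Under chaotic control, they converge strongly if the solution set has an interior point, or if the system is finite and one functional has boundedly compact sections. The original analysis passes through product spaces and treats these three situations separately. In this paper, all three are derived from one application of the subgradient inequality and one argument on activation times. No product space, operator theory, or external convergence theorem is used. The proof also shows that the two strong convergence results hold without the boundedness assumption originally placed on the subdifferentials.**

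## I. Introduction

In set theoretic image recovery, each piece of information about an unknown image is turned into a constraint, and any image compatible with all the constraints is accepted. When the constraints are continuous convex inequalities $g_i(a)\le 0$ in a Hilbert space $\Xi$, the task reads

$$\text{Find } a^\star\in S=\bigcap_{i\in I}S_i,\quad\text{where } S_i=\{a\in\Xi\mid g_i(a)\le 0\}. \tag{1}$$

Combettes [8] introduced EMOPSP to solve (1) when $S\neq\varnothing$. The method averages the subgradient projections onto a variable block of sets and takes an extrapolated step toward the average. The main results of [8], Theorems 3 and 4, assume that the subdifferentials are bounded on bounded sets, uniformly in $i$. The first gives weak convergence to a point in $S$ when each set is activated with bounded gaps. The second gives strong convergence when each set is activated infinitely often, provided that $S$ has an interior point, or that $I$ is finite and some $g_j$ has boundedly compact sections.

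The proofs in [8] involve:

- a descent estimate obtained in a product space whose norm changes with the iteration;
- a further calculation to control the length of the extrapolated steps;
- three separate feasibility arguments, one of which confines the orbit to a small ball by induction;
- two results on Fejér-monotone sequences quoted from other papers.

Our purpose is to prove both theorems in full without this apparatus. We measure progress by a single number $\sigma_n$, chosen so that the bound on the step length is just the relaxation rule of the algorithm. We then follow the orbit from an iterate approximating a cluster point until it first activates a selected constraint violated by that point. Each of the three hypotheses shows in one line that the cluster point is unchanged by this wait, and a common contradiction follows.

The argument needs weaker hypotheses than [8]. For weak convergence the bound on the subdifferentials may depend on $i$, and for strong convergence no such bound is needed.

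Section II fixes the notation and the assumptions. Section III reviews earlier proofs and identifies the ideas taken from them. The algorithm and the results are stated in Section IV, and Section V concludes. The proofs are in Appendix A and the acronyms in Appendix B.

## II. Preliminaries

### A. General Notations

Throughout, $\Xi$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. We write $B(a,r)$ for a closed ball, $\overset{\circ}{A}$ for the interior of $A$, $\to$ for strong convergence, and $\rightharpoonup$ for weak convergence. A cluster point, weak or strong, is the limit of a subsequence. Every bounded sequence in $\Xi$ has a weak cluster point, and hence converges weakly if it has only one [3].

### B. Convex Analysis

Let $g:\Xi\to\mathbb R$ be convex and continuous. For real-valued convex functionals on $\Xi$, continuity is equivalent to lower semicontinuity. The sections of $g$ are the sets $\mathrm{sec}(g,\eta)=\{a\in\Xi\mid g(a)\le\eta\}$, $\eta\in\mathbb R$. As in [8], $g$ is *lower semiboundedly-compact* (l.s.b.co.) if every section meets every closed ball in a compact set.

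We take from convex analysis the fact that the subdifferential

$$\partial g(a)=\{t\in\Xi\mid(\forall b\in\Xi)\ \ g(b)\ge g(a)+\langle b-a\mid t\rangle\} \tag{2}$$

is nonempty at every point [3]. Two consequences will be used. First, taking $b=b_k$ in (2) gives

$$b_k\rightharpoonup a\quad\Rightarrow\quad g(a)\le\liminf_{k\to+\infty} g(b_k). \tag{3}$$

Second,

$$b_k\to a\ \text{ and }\ t_k\in\partial g(b_k)\quad\Rightarrow\quad (t_k)_{k\ge0}\text{ is bounded}. \tag{4}$$

Indeed, choose $r>0$ such that $|g-g(a)|\le1$ on $B(a,2r)$. If $b_k\in B(a,r)$ and $t_k\ne0$, then $r\|t_k\|\le g(b_k+rt_k/\|t_k\|)-g(b_k)\le2$.

### C. Assumptions

The index set $I$ is nonempty and at most countable, each $g_i:\Xi\to\mathbb R$ is convex and continuous, and the set $S$ in (1) is nonempty. The condition

$$(\forall i\in I)(\forall\gamma>0)\quad\sup\{\|t\|\mid a\in B(0,\gamma),\ t\in\partial g_i(a)\}<+\infty \tag{5}$$

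is imposed only where stated. It is implied by [8, (52)], which requires one bound valid for all $i$.

## III. Earlier Convergence Proofs

The analyses discussed below rest on the Fejér-monotonicity property

$$(\forall n\in\mathbb N)(\forall c\in S)\quad\|a_{n+1}-c\|\le\|a_n-c\| \tag{6}$$

or on a perturbed form of it.

### A. Product Spaces

Pierra [18] obtained extrapolated parallel projections by recasting a feasibility problem as a two-set problem in a power of $\Xi$. The descent estimate of [8] is derived in this way. The same formalism appears in the recent work of Censor, Reem, and Zaknoon [7], whose convergence theorems concern finite dimensional spaces. Extrapolated approximate projections onto countably many sets are studied further in [9].

### B. Operator Theory

A second approach uses the operators known as class $\mathfrak T$ operators, or cutters [2], [4], [6], [10]. One shows that subgradient projectors belong to this class, that extrapolated averages remain in it, and that bounded subgradients yield a demiclosedness property. Convergence then follows from theorems on Fejér or quasi-Fejér sequences. Recent variants include the overrelaxed methods of [15] and the stochastic methods of [11]. These frameworks cover many algorithms that we do not consider.

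### C. Direct Arguments

The following ideas are classical, and we use all of them.

- Expanding a squared distance and inserting (2) is the basic calculation for subgradient methods [19]. Merging a block of inequalities into one is the surrogate constraint viewpoint; see Kiwiel [14].
- Passing from an iterate to the next activation of a given set is standard under bounded gaps [1], [5], [8].
- Waiting for the first operator that does not fix a cluster point is the device used by Elsner, Koltracht, and Neumann [12] for finitely many paracontractions in finite dimensions. Related arguments appear in [1] and [13].
- A sequence satisfying (6) has at most one weak cluster point in $S$ (Browder [5], Opial [17]), and it converges strongly if $\overset{\circ}{S}\ne\varnothing$ (Raik [20], Moreau [16]). We include the short proofs of both facts.

### D. Discussion

Our contribution is to the economy of the proof. The waiting argument of [12] is the closest antecedent. We use it for weak cluster points and countable systems as well, so that it becomes the only feasibility argument needed. Together with the choice of $\sigma_n$, this leads to the following replacements.

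| Task | In [8] | Here |
|---|---|---|
| Descent estimate | Product spaces, (A1)–(A3), (A7), (A8) | One weighted sum of subgradient inequalities |
| Step length | Calculation (A10) | The relaxation rule itself |
| Feasibility, bounded gaps | (A11) and weak closedness of epigraphs | Proposition 2 |
| Feasibility, interior point | A second epigraph argument | Proposition 2 |
| Feasibility, compact sections | (A12)–(A14), choice of a ball, induction | Proposition 2 |
| Finite dimensions | A quoted bound on subdifferentials | A special case of Theorem 2 |

Compared with Section III-B, the operator class, its stability under extrapolation, and demiclosedness all disappear. For weak convergence taken alone, the outline remains the classical one, and the saving lies in the estimates and the prerequisites. Simplicity is a matter of judgment, but we know of no proof of the two theorems that is as short once the lemmas it quotes are counted.

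## IV. Extrapolated Method of Parallel Subgradient Projections (EMOPSP)

### A. Subgradient Projections

Given $a_n\in\Xi$ and $t_{i,n}\in\partial g_i(a_n)$, set

$$P_{i,n}(a_n)=\begin{cases}a_n-\dfrac{g_i(a_n)}{\|t_{i,n}\|^2}\,t_{i,n}&\text{if }g_i(a_n)>0,\\[2mm] a_n&\text{otherwise.}\end{cases} \tag{7}$$

In the first case $t_{i,n}\neq0$, since otherwise $a_n$ would minimize $g_i$ and $S_i$ would be empty.

### B. Algorithm

Fix $a_0\in\Xi$, a positive integer $C$, $\delta\in\,]0,1/C[$, and $\varepsilon\in\,]0,1[$. At iteration $n$, choose a nonempty block $I_n\subset I$ such that $V_n=\{i\in I_n\mid g_i(a_n)>0\}$ has at most $C$ elements. Choose also subgradients $(t_{i,n})_{i\in I_n}$ and nonnegative weights such that

$$\sum_{i\in I_n}w_{i,n}=1\quad\text{and}\quad(\forall i\in V_n)\ \ w_{i,n}\ge\delta. \tag{8}$$

Form the mean displacement and the mean square displacement

$$\begin{aligned}u_n&=\sum_{i\in I_n}w_{i,n}\big(a_n-P_{i,n}(a_n)\big)=\sum_{i\in V_n}w_{i,n}\frac{g_i(a_n)}{\|t_{i,n}\|^2}\,t_{i,n},\\ \rho_n&=\sum_{i\in I_n}w_{i,n}\|a_n-P_{i,n}(a_n)\|^2=\sum_{i\in V_n}w_{i,n}\frac{g_i(a_n)^2}{\|t_{i,n}\|^2}.\end{aligned} \tag{9}$$

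Let $L_n=\rho_n/\|u_n\|^2$ if $V_n\ne\varnothing$, and $L_n=1$ otherwise. The update is

$$a_{n+1}=a_n-\lambda_nu_n,\quad\text{where }\ \varepsilon\le\lambda_n\le(2-\varepsilon)L_n. \tag{10}$$

This is the algorithm [8, (43)–(46)]. The proof of the next proposition shows that $L_n$ is well defined. Convexity of $\|\cdot\|^2$ then gives $L_n\ge1$, so the range in (10) is nonempty.

*Proposition 1:* Let $(a_n)_{n\ge0}$ be an orbit of EMOPSP and put $\sigma_n=\lambda_n\rho_n$. For every $n\in\mathbb N$,

$$\|a_{n+1}-a_n\|^2\le(2-\varepsilon)\sigma_n, \tag{11}$$

$$(\forall i\in I_n)\quad g_i(a_n)\le\|t_{i,n}\|\sqrt{\sigma_n/(\varepsilon\delta)}, \tag{12}$$

$$\Big(\forall z\in\bigcap_{i\in I_n}S_i\Big)\quad\|a_{n+1}-z\|^2\le\|a_n-z\|^2-\varepsilon\sigma_n. \tag{13}$$

In particular, (6) holds, the orbit is bounded, and $\sigma_n\to0$. □

The relaxations $\lambda_n$ may be unbounded. Keeping them inside $\sigma_n$ is what makes a separate analysis of the step lengths unnecessary.

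### C. Control

Following [8], the sequence of blocks $(I_n)_{n\ge0}$ is called

- *admissible* if, for each $i\in I$, there is a positive integer $M_i$ such that
$$(\forall n\in\mathbb N)\quad i\in I_n\cup\cdots\cup I_{n+M_i-1}; \tag{14}$$
- *chaotic* if each $i\in I$ belongs to $I_n$ for infinitely many $n$.

Every admissible control is chaotic.

### D. Convergence

One statement provides feasibility in all the cases of interest.

*Proposition 2:* Let $(a_n)_{n\ge0}$ be an orbit of EMOPSP under chaotic control, and let $(a_{n_k})_{k\ge0}$ be a subsequence with $a_{n_k}\rightharpoonup a$. Then $a\in S$ in each of the following cases:

1) the control is admissible and (5) holds;
2) $a_n\to a$;
3) $I$ is finite and $a_{n_k}\to a$. □

The next two theorems contain Theorems 3 and 4 of [8], respectively.

*Theorem 1:* If (5) holds and the control is admissible, every orbit of EMOPSP converges weakly to a point in $S$. □

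*Theorem 2:* If the control is chaotic, every orbit of EMOPSP converges strongly to a point in $S$ in each of the following cases:

1) $\overset{\circ}{S}\neq\varnothing$;
2) $I$ is finite and $g_j$ is l.s.b.co. for some $j\in I$. □

Condition (5) is absent from Theorem 2. Since every continuous convex functional on a finite dimensional space is l.s.b.co., the following result ([8, Corollary 1]; see also [14]) is a special case.

*Corollary 1:* If $\Xi$ is finite dimensional, $I$ is finite, and the control is chaotic, every orbit of EMOPSP converges to a point in $S$. □

### E. Remarks

The proof of Theorem 2 shows that a real-valued continuous functional can be l.s.b.co. only if closed balls are compact, that is, only if $\dim\Xi<+\infty$. Hence case 2) is equivalent to Corollary 1.

The simplification does not depend on this degeneracy. When $I$ is finite and the control is chaotic, Proposition 2 and (6) give strong convergence to a point in $S$, in any dimension, as soon as the orbit has a strong cluster point. This happens, for example, if $g_j$ is the distance to a boundedly compact convex set $S_j$. In that case $\|t_{j,n}\|\le1$, so (12) shows that the distance from $a_n$ to $S_j$ tends to $0$ along the iterations that activate $j$. The projections of these iterates onto $S_j$ are bounded and therefore have a strong cluster point, which is also one of the orbit.

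## V. Conclusion

The weak and strong convergence theorems of [8] have been obtained from a single descent calculation and a single feasibility argument, both carried out in the original space. The hypotheses that distinguish the three cases enter that argument only to preserve a cluster point until a violated constraint is activated, and to bound the subgradients at that time. In the two strong convergence cases this bound is automatic, so no assumption on the subdifferentials is needed there.

## Appendix A
## Proofs

*Proof of Proposition 1:* If $V_n=\varnothing$, then $a_{n+1}=a_n$ and $\sigma_n=0$, and (11)–(13) are clear. Suppose $V_n\neq\varnothing$ and take $z\in\bigcap_{i\in I_n}S_i$, a set which contains $S$. For $i\in V_n$, (2) gives

$$\langle a_n-z\mid t_{i,n}\rangle\ge g_i(a_n)-g_i(z)\ge g_i(a_n).$$

Multiplying by $w_{i,n}g_i(a_n)/\|t_{i,n}\|^2$ and summing over $V_n$, we obtain

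$$\langle a_n-z\mid u_n\rangle\ge\rho_n>0. \tag{A1}$$

Thus $u_n\ne0$ and $L_n$ is well defined.

Inequality (11) is the rule $\lambda_n\le(2-\varepsilon)L_n$ multiplied by $\lambda_n\|u_n\|^2$. Inequality (12) is trivial for $i\notin V_n$. For $i\in V_n$, it follows by keeping one term of $\rho_n$ and using $\lambda_nw_{i,n}\ge\varepsilon\delta$. Next, (A1) and (11) yield

$$\begin{aligned}\|a_{n+1}-z\|^2&=\|a_n-z\|^2-2\lambda_n\langle a_n-z\mid u_n\rangle+\|a_{n+1}-a_n\|^2\\&\le\|a_n-z\|^2-2\sigma_n+(2-\varepsilon)\sigma_n,\end{aligned}$$

which is (13). Taking $z=c\in S$ at every iteration gives (6), hence boundedness, and $\varepsilon\sum_{n\ge0}\sigma_n\le\|a_0-c\|^2$. ◊

*Proof of Proposition 2:* Suppose $a\notin S$. In cases 1) and 2), let $J$ consist of one index $i$ with $g_i(a)>0$. In case 3), let $J$ consist of all such indices. Since the control is chaotic, we can define

$$m_k=\min\{m\ge n_k\mid I_m\cap J\neq\varnothing\}, \tag{A2}$$

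and $m_k\to+\infty$. As $J$ is finite, we may pass to a subsequence and assume that one index $i\in J$ belongs to every $I_{m_k}$. We now examine the three cases.

1) We have $m_k-n_k<M_i$ by (14) and $a_{n+1}-a_n\to0$ by (11), so $a_{m_k}-a_{n_k}\to0$.
2) We have $a_{m_k}\to a$ by hypothesis.
3) For $n_k\le n<m_k$, the block $I_n$ misses $J$, so (13) applies with $z=a$. Hence $\|a_{m_k}-a\|\le\|a_{n_k}-a\|\to0$.

In every case $a_{m_k}\rightharpoonup a$. Moreover, $(t_{i,m_k})_{k\ge0}$ is bounded, by (5) in case 1) and by (4) in the other two. Therefore (3), (12), and $\sigma_n\to0$ give

$$0<g_i(a)\le\liminf_{k\to+\infty}g_i(a_{m_k})\le\lim_{k\to+\infty}\|t_{i,m_k}\|\sqrt{\sigma_{m_k}/(\varepsilon\delta)}=0,$$

a contradiction. ◊

*Proof of Theorem 1:* The orbit is bounded, and its weak cluster points lie in $S$ by case 1) of Proposition 2. Let $a$ and $b$ be two of them. By (6), the sequence

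$$\|a_n-a\|^2-\|a_n-b\|^2=2\langle a_n\mid b-a\rangle+\|a\|^2-\|b\|^2$$

converges. Passing to the limit along the two subsequences gives $\langle a\mid b-a\rangle=\langle b\mid b-a\rangle$, that is, $a=b$. ◊

*Proof of Theorem 2:* 1) Take $B(c,r)\subset S$ with $r>0$, and let $m\ge n$. For every $z\in B(c,r)$, (6) gives

$$0\le\|a_n-z\|^2-\|a_m-z\|^2=\|a_n-c\|^2-\|a_m-c\|^2+2\langle a_m-a_n\mid z-c\rangle.$$

Minimizing the right-hand side over $z\in B(c,r)$, we get

$$2r\|a_m-a_n\|\le\|a_n-c\|^2-\|a_m-c\|^2. \tag{A3}$$

Since $(\|a_n-c\|)_{n\ge0}$ converges, the orbit is a Cauchy sequence. Its limit lies in $S$ by case 2) of Proposition 2.

2) By continuity, $\mathrm{sec}(g_j,g_j(0)+1)$ contains a ball $B(0,r)$ with $r>0$. This ball is compact because $g_j$ is l.s.b.co., and by scaling so is every ball $B(0,\gamma)$. The bounded orbit therefore has a strong cluster point $a$, which lies in $S$ by case 3) of Proposition 2. By (6), $(\|a_n-a\|)_{n\ge0}$ is nonincreasing. As it has a subsequence tending to $0$, we conclude that $a_n\to a$. ◊

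## Appendix B
## Acronyms

| Acronym | Meaning |
|---|---|
| EMOPSP | Extrapolated method of parallel subgradient projections, (7)–(10). |
| l.s.b.co. | Lower semiboundedly-compact, Section II-B. |
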